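\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\MDD}{\mathit{MDD}}

\title{Uniform Null Law and Minimax Optimality of the\\ Metric Distributional Discrepancy Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparing groups of random objects through their pairwise distances is a basic task in the analysis of non-Euclidean data. The metric distributional discrepancy (MDD) of Pan, Li, Liu, Dang and Mai does this with metric balls. Its theory treats a fixed law and a fixed number of classes, and does not say whether another test could do better. We study $n$ observations in $R$ classes of comparable, growing sizes, on any separable metric space where distances are continuously distributed. We delete the diagonal terms of the statistic, which leaves the test unchanged for equal class sizes. When $R\to\infty$, the null law is asymptotically normal, uniformly over all such spaces and laws. Its variance is $2R\{\beta+1/(90n)\}$, where $\beta$ is a spectral parameter of the law and the second term is universal. We then consider alternatives whose spectral parameters are at most $b^2$, with $1/n\le b\to0$, and whose signal is not concentrated on rare balls. For every $R\ge2$, the minimax MDD separation for tests based on distances has order $\sqrt R\,(b+n^{-1/2})/n$, and the MDD permutation test attains it. When $R\to\infty$, the test attains the exact limiting minimax power, provided this power is at least $1/2$ or the classes have equal sizes. For a fixed null law and $R\to\infty$, it is asymptotically minimax against local alternatives among all tests.
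\end{abstract}

\section{Introduction}

Shapes, directions, curves and covariance matrices are now routine observations in medical imaging and other fields. Often the only structure available for such data is a distance, and the analyst knows little about the dimension or geometry of the underlying space. Methods whose level and power can be described without this knowledge are therefore valuable.

A first question about a random object $X$ is whether its law differs across the classes of a categorical variable $Y$. For real $X$, Kiefer \cite{kiefer} and Cui and Zhong \cite{cui} used a Cram\'er--von Mises statistic. The latter obtained a normal limit when the number $R$ of classes grows, with $R=o(n^{1/3})$ for comparable classes. Tests with many classes have also been developed for sliced real variables \cite{zhang}, densities \cite{zhan} and multinomial laws \cite{cai}. Kim \cite{kim} proved rate optimality of a kernel test against sparse alternatives. Exact minimax constants for quadratic statistics are classical in Gaussian models \cite{ermakov,ingster}.

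In metric spaces, half-lines can be replaced by balls centered at the observations. This leads to ball divergence \cite{ball}, metric distribution functions \cite{wang} and distance profiles \cite{dubey}. Pan, Li, Liu, Dang and Mai \cite{pan} proposed the $R$-class index $\MDD(X|Y)$. They describe their test as distribution-free, and their simulations on spheres suggest that its advantage over other tests grows with $R$. However, their null limit depends on the law of $X$, holds for a fixed law and fixed $R$, and comes with no optimality theory. The closest optimality results we know are those of Banerjee and Ghosh \cite{banerjee}, who found the worst-case rate $1/n$ for ball divergence, and of Chen and Dubey \cite{chen}, who proved rate optimality of independence tests based on distance profiles.

In this paper the space, the laws and $R$ may all vary with $n$. We assume comparable, growing class sizes and continuously distributed distances, and we delete the diagonal terms of the statistic. We obtain three results.
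(i) As $R\to\infty$, the studentized statistic is asymptotically standard normal under the null hypothesis, uniformly over all spaces and laws. No condition on moments, dimension or eigenvalues is needed.
(ii) As $R\to\infty$, the test is asymptotically minimax against local alternatives to any fixed law, with the exact constant.
(iii) Over classes of high-dimensional laws with a spread-out signal, it is rate optimal among tests based on distances for every $R\ge2$. For fixed $R$ the rate can be as small as $n^{-3/2}$. As $R\to\infty$ the constant is also optimal, at every power for equal class sizes and at powers of at least $1/2$ otherwise.

Results (i) and (iii) rest on a term that is invisible for a fixed law. The centers of the balls are sampled, and this adds $R/(45n)$ to the variance in every space. The added variance rules out degenerate limits. Our lower bound shows that no test based on distances can avoid it in the worst case.

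Section \ref{sec:main} defines the statistic and states the theorems. Section \ref{sec:ex} gives examples and Section \ref{sec:con} concludes. Proofs are in the Appendix.

\section{The metric distributional discrepancy test}\label{sec:main}

\subsection{The test statistic}

Let $(\mathcal M,d)$ be a separable metric space. We condition on the labels $Y_1,\dots,Y_n\in\{1,\dots,R\}$. Class $r$ has $n_r$ members with Borel law $\nu_r$, and $X_1,\dots,X_n$ are independent. Put
\[
p_r=n_r/n,\qquad m=\min_r n_r,\qquad \nu=\sum_rp_r\nu_r,\qquad \Delta_r=\nu_r-\nu .
\]
The null hypothesis is $H_0:\nu_1=\dots=\nu_R$. The following conditions are assumed throughout.
\begin{itemize}
\item[(C1)] $R\ge2$, $m\to\infty$, and $\max_rn_r\le Am$ for a constant $A$.
\item[(C2)] $\nu\{y:d(x,y)=t\}=0$ for all $x\in\mathcal M$ and $t\ge0$.
\end{itemize}

Let $B(x,y)$ be the closed ball with center $x$ and radius $d(x,y)$. We index balls by pairs $(x,y)$ and give them the law $\Lambda=\nu\otimes\nu$. The index of \cite{pan} and its supremum version are
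\[
\MDD=\int\sum_rp_r\Delta_r(B)^2\,d\Lambda(B),\qquad
\rho=\sup_B\sum_rp_r\Delta_r(B)^2\le\tfrac14 .
\]
We write $\tau=n\,\MDD$.

Let $\hat\nu$ be the pooled empirical law and $\hat\Lambda=\hat\nu\otimes\hat\nu$. Define
\[
\hat K_{ij}=\int\{1_B(X_i)-\hat\nu(B)\}\{1_B(X_j)-\hat\nu(B)\}\,d\hat\Lambda(B),\qquad
P_{ij}=\frac{I(Y_i=Y_j)}{n_{Y_i}}-\frac1n .
\]
The matrix $P$ is an orthogonal projection of rank $R-1$, and the estimator of \cite{pan} satisfies $n\widehat{\MDD}=\sum_{i,j}P_{ij}\hat K_{ij}$. We use
\[
U=\sum_{i\ne j}P_{ij}\hat K_{ij},\qquad \hat V=\frac1{n^2}\sum_{i\ne j}\hat K_{ij}^2 .
\]
Fix $\alpha\in(0,1/2)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. The \emph{MDD test} rejects when $U$ exceeds the $(1-\alpha)$-quantile $\hat q$ of its permutation distribution. It has level $\alpha$ for every $n$.

By (C2), $\operatorname{tr}\hat K=(n^2-1)/(6n)$ almost surely. For equal class sizes it follows that
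\[
n\widehat{\MDD}=U+(R-1)(1-n^{-2})/6 ,
\]
so our test is then exactly the permutation test of \cite{pan}.

\subsection{Theoretical properties}

The geometry of the space enters through the following quantities.

\begin{definition}
Let $c_r(B,B')=\nu_r(B\cap B')-\nu_r(B)\nu_r(B')$, and define $c$ in the same way from $\nu$. The spectral parameters are
\[
\beta_r=\iint c_r^2\,d\Lambda\,d\Lambda,\qquad \beta=\iint c^2\,d\Lambda\,d\Lambda .
\]
For $0\le b\le1$, put
\[
s(b)=\Big\{2R\Big(b^2+\frac1{90n}\Big)\Big\}^{1/2}.
\]
\end{definition}

Thus $\beta$ is the sum of the squared eigenvalues of the covariance operator with kernel $c$. These eigenvalues sum to $1/6$. Hence $\beta>0$, and $1/(36\beta)$ is an effective dimension.

\begin{theorem}\label{th1}
Let $R\to\infty$. Under $H_0$,
\[
\sup_{(\mathcal M,d,\nu)}\ \sup_t\big|\Pr\{U\le t\,s(\sqrt\beta)\}-\Phi(t)\big|\to0,
\]
where the first supremum is over all separable metric spaces and laws satisfying (C2). The same holds with $(2R\hat V)^{1/2}$ in place of $s(\sqrt\beta)$.
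\end{theorem}

Rejecting when $U>z_\alpha(2R\hat V)^{1/2}$ therefore has asymptotic size $\alpha$, uniformly and without permutations. The next theorem describes the power.

\begin{theorem}\label{th2}
Consider any sequence of spaces and laws with $\max_r\beta_r\le b^2\le1$. Write $s=s(b)$ and assume $\rho=o(s+\tau)$.

(a) If $\tau/s\to\infty$, the power of the MDD test tends to one. Here $R$ may be bounded.

(b) Let $R\to\infty$ and $\tau=O(s)$. Put $\sigma^2=2\sum_r\{\beta_r+1/(90n)\}$ and suppose $\sigma/s\to\sigma_0$. Then
\[
(U-\tau)/s\stackrel d\to N(0,\sigma_0^2),\qquad \hat q=\{z_\alpha+o_P(1)\}\,s(\sqrt\beta).
\]
\end{theorem}

We now compare the MDD test with other tests. The \emph{minimal power} over a class of alternatives is the infimum of the rejection probability over that class. In the first comparison, the competitor may know the space and the null law.

\begin{theorem}\label{th3}
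Let $R\to\infty$. Let $\nu^0$ be a law satisfying (C2), possibly depending on $n$, whose spectral parameter $\beta_0$ satisfies $R\beta_0\to\infty$. This holds for every fixed law. Fix $\mu>0$, let $m^{-1/2}\le a_n\to0$, and let $\mathcal L$ be the class of alternatives with
\[
\max_r\|d\nu_r/d\nu^0-1\|_\infty\le a_n,\qquad \MDD\ge\mu\sqrt{2R\beta_0}/n .
\]
The minimal power of the MDD test over $\mathcal L$ tends to $\Phi(\mu-z_\alpha)$. For any tests of level $\alpha$ under $\nu^0$, the upper limit of the minimal power is at most $\Phi(\mu-z_\alpha)$.
\end{theorem}

In the second comparison, the space is unknown and the effective dimension may exceed $n$.

\begin{definition}
A distance test is a possibly randomized test that depends only on the labels and the matrix $(d(X_i,X_j))$, and has level $\alpha$ under $H_0$ for all spaces and laws satisfying (C2). The class $\mathcal A(b,\mu)$ consists of all spaces and laws satisfying (C2) and
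\[
\max_r\beta_r\le b^2,\qquad \MDD\ge\mu\,s(b)/n,\qquad \rho\le\sqrt n\,\MDD .
\]
\end{definition}

\begin{theorem}\label{th4}
Let $1/n\le b\to0$, and take minimal powers over $\mathcal A(b,\mu)$.

(a) Let $R\ge2$ be arbitrary. If $\mu\to\infty$, the minimal power of the MDD test tends to one. If $0<\mu\to0$, the minimal power of any distance tests has upper limit at most $\alpha$.

(b) Let $R\to\infty$ and fix $\mu>0$. The minimal power of any distance tests has upper limit at most $\Phi(\mu-z_\alpha)$. If $\mu\ge z_\alpha$, or if the class sizes are equal, the minimal power of the MDD test tends to $\Phi(\mu-z_\alpha)$.
\end{theorem}

Thus, for $R\to\infty$ and $0<\alpha'\le1/2$, the separation needed for minimal power $1-\alpha'$ is asymptotically
\[
\MDD=\frac{z_\alpha+z_{\alpha'}}{n}\Big\{2R\Big(b^2+\frac1{90n}\Big)\Big\}^{1/2}.
\]

\begin{remark}\label{rem}
The bound on $\rho$ excludes signals carried by balls that the sample is unlikely to contain. If $Rb^2\to\infty$, Theorem \ref{th4} holds without it, because then $\rho\le1/4=o(s(b))$. If $s(b)\to0$, some such bound is necessary; see the end of the Appendix.
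\end{remark}

\section{Examples}\label{sec:ex}

\textbf{Example 1} (directional data). Let $\nu$ be uniform on the sphere $S^{p-1}$, $p\ge2$. By rotation invariance, every nonzero eigenvalue of the covariance operator has multiplicity at least $p$. Hence $\beta\le1/(36p)$. If $R\to\infty$ and $p/n\to\infty$, Theorem \ref{th1} gives
\[
\sqrt{45n/R}\;U\stackrel d\to N(0,1)
\]
under $H_0$. The fixed-law limit has variance $2(R-1)\beta$, which is too small by an unbounded factor. Calibration by the spectrum of the full Gram matrix $\hat K$, as suggested in \cite[Remark 1]{pan}, uses the variance $2(R-1)n^{-2}\sum_{i,j}\hat K_{ij}^2$. By the proof of Lemma \ref{lV}, this is too large by a factor tending to $(1/90+1/36)/(1/90)=7/2$.

\medskip\noindent
\textbf{Example 2} (a continuous covariate). In \cite{pan}, age and a cognitive score are cut at their quartiles. Cut a real covariate instead into $R$ slices whose sizes differ by at most one. If it is independent of $X$, Theorem \ref{th1} applies for any $R\to\infty$ with $R=o(n)$.

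\section{Conclusion}\label{sec:con}

With many comparable classes and continuous distances, the studentized MDD test is asymptotically distribution-free uniformly over metric spaces. In the settings of Theorems \ref{th3} and \ref{th4}(b), the worst-case power of the MDD test cannot be improved asymptotically. These statements measure separation by MDD itself, so other tests may do better against particular alternatives. For fixed $R$ we have found the minimax rate but not the constant. Ties, bounded class sizes and very unbalanced classes are not covered.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section*{Appendix: Technical details}

All limits are along arbitrary sequences of spaces and laws, and implied constants do not depend on them. We write $\max_r\beta_r\le b^2\le1$, $v=b^2+1/n$ and $s=s(b)$. By (C1), $n\asymp Rm$ and $s^2\asymp Rv\gtrsim1/m$. Hence
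\begin{equation}\label{small}
1/m=o(s),\qquad \sqrt{\tau/m}=o(s+\tau).
\end{equation}
As measures,
\begin{equation}\label{dom}
\nu_r\le\nu/p_r,\qquad \sum_rp_r\,\nu_r\otimes\nu_r\le(n/m)\Lambda .
\end{equation}
Put $\eta_i=\delta_{X_i}-\nu_{Y_i}$ and $\bar\eta=n^{-1}\sum_i\eta_i=\hat\nu-\nu$.

Suppose that $Z_{i_1\dots i_q}$ is a function of $X_{i_1},\dots,X_{i_q}$ with mean zero in each argument separately. Terms with different index sets are orthogonal. So for sums over distinct indices,
\begin{equation}\label{orth}
E\Big(\sum Z_{i_1\dots i_q}\Big)^2\le q!\sum EZ_{i_1\dots i_q}^2 .
\end{equation}

Let $H(z,z')=\langle\phi(z),\phi(z')\rangle$ with $\|\phi\|\le1$, and let $Q$ be a probability measure. The operator $\int\phi\otimes\phi\,dQ$ has Hilbert--Schmidt norm $\|H\|_{L^2(Q\otimes Q)}$. Therefore
\begin{equation}\label{psd}
\int H(z,z')^2\,dQ(z')\le\|H\|_{L^2(Q\otimes Q)}\quad\text{for all }z .
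\end{equation}
Finally, put $f_B=1_B-\nu(B)$ and $K(z,z')=\int f_B(z)f_B(z')\,d\Lambda(B)$. Then $\iint K^2\,d\nu\,d\nu=\beta$.

\begin{lemma}\label{lsup}
With suprema over balls $B$ centered at $x$ and $B'$ centered at $x'$,
\[
\iint\sup\sum_rp_rc_r(B,B')^2\,d\nu(x)\,d\nu(x')\le2b^{2/3},\qquad
\iint\sup c(B,B')^2\,d\nu(x)\,d\nu(x')\le2\beta^{1/3}.
\]
\end{lemma}

\begin{proof}
Fix $x,x'$. Index the balls by their masses $t=\nu(B)$ and $t'=\nu(B')$. By (C2) these are uniform on $[0,1]$ under $\Lambda$. Enlarging $B$ by a set $E$ changes $c_r$ by at most $\nu_r(E)$, and $|c_r|\le1/4$. So $\sum_rp_rc_r^2$ is $\frac12$-Lipschitz in each of $t,t'$. If its maximum is $a$, it is at least $a/2$ on a square of side $a/2$, and its integral is at least $a^3/8$. Now integrate over $x,x'$ and use Jensen's inequality. The proof for $c$ is the same.
\end{proof}

\begin{lemma}\label{lV}
Whether or not $H_0$ holds, $\hat V/\{\beta+1/(90n)\}\to1$ in probability.
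\end{lemma}

\begin{proof}
Put $v_0=\beta+1/n$. For $B=B(x,y)$ and $B'=B(x',y')$, let
\[
\chi(z,z')=\tfrac12\{1_B(z)-1_B(z')\}\{1_{B'}(z)-1_{B'}(z')\},\qquad h=\chi(z_1,z_2)\chi(z_3,z_4).
\]
Thus $h$ is a bounded function of four ball variables and four $z$-variables. Expanding $\hat\nu=\nu+\bar\eta$ gives
\[
n^{-2}\sum_{i,j}\hat K_{ij}^2=\int h\,d\hat\nu^{\otimes8}=\sum_I\int h_I\,d\bar\eta^{\otimes|I|}.
\]
Here $I$ runs over subsets of the variables, and $h_I$ is $h$ with the other variables integrated against $\nu$. We have $h_\emptyset=\beta$.

In the second moment of the term for $I$, only products in which every $\eta_i$ occurs at least twice survive. That moment is thus $O(n^{-|I|})$, and the terms with $|I|\ge3$ are $o_P(v_0)$.

Let $|I|=1$. For a ball variable,
\[
0\le h_I\le\sup_B\int c(B,B')^2\,d\Lambda(B')=\sup_B\langle f_B,Kf_B\rangle\le\sqrt\beta .
\]
For a $z$-variable, $h_I=(g+\beta)/2$, where $g(z)=\int K(z,z')^2d\nu(z')\le\sqrt\beta$ by \eqref{psd}. In both cases $h_I$ has mean $\beta$. So the term has second moment at most $\beta^{3/2}/n\le v_0^2n^{-1/2}$.

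Let $|I|=2$. Call $I$ \emph{crossing} if it meets both $\{z_1,z_2\}$ and $\{z_3,z_4\}$. In that case
\[
h_I(z,z')=\{K(z,z')^2+g(z)+g(z')+\beta\}/4 ,
\]
which lies in $[0,1]$ and has mean $\beta$. Otherwise $|h_I|$ is bounded by a conditional expectation of $|c(B,B')|$. In either case $\iint h_I^2\,d\nu\,d\nu\le\beta$. By \eqref{orth}, the sum $n^{-2}\sum_{i\ne j}(\eta_i\otimes\eta_j)(h_I)$ has second moment at most $2\beta/n^2=o(v_0^2)$. The sum over $i=j$ has variance $O(n^{-3})$ and mean $(e_I-e_I')/n$, where
\[
e_I=\int h_I(z,z)\,d\nu(z),\qquad e_I'=\sum_rp_r\iint h_I\,d\nu_r\,d\nu_r .
\]
If $I$ is crossing or consists of two ball variables, then $h_I\ge0$, and \eqref{dom} gives $0\le e_I'/n\le\beta/m$. For every other $I$, both $|e_I|$ and $|e_I'|$ are at most $\iint|c|\,d\Lambda\,d\Lambda\le\sqrt\beta$. The remaining values of $e_I$ are as follows.
\begin{itemize}
\item For $I=\{x,x'\}$ the balls are concentric, so
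\begin{equation}\label{ninety}
e_I=\int_0^1\!\!\int_0^1(t\wedge t'-tt')^2\,dt\,dt'=\frac1{90}.
\end{equation}
\item For $\{x,y\}$ and $\{x',y'\}$ one ball is a $\nu$-null set, so $e_I=0$.
\item For $\{y,y'\}$, $\{x,y'\}$ and $\{x',y\}$, Lemma \ref{lsup} gives $0\le e_I\le2\beta^{1/3}$.
\item The four crossing sets contribute $\int K(z,z)^2d\nu+3\beta$ in total.
\end{itemize}
Since $\beta^{1/3}/n\le v_0n^{-1/3}$, we obtain
\[
n^{-2}\sum_{i,j}\hat K_{ij}^2=\beta+\frac1{90n}+\frac1n\int K(z,z)^2\,d\nu+o_P(v_0).
\]
Finally, $n^{-1}\sum_i\hat K_{ii}^2$ is a V-statistic of fixed order with a bounded kernel. By the same expansion it equals $\int K(z,z)^2d\nu+O_P(n^{-1/2})$. Subtracting the diagonal proves the lemma.
\end{proof}

We next identify the leading term of $U$. Define
\[
G_x^r(z,z')=\int\{1_B(z)-\nu_r(B)\}\{1_B(z')-\nu_r(B)\}\,d\nu(y),\qquad B=B(x,y),
\]
and $\bar G^r=\int G^r_x\,d\nu(x)$. Norms and inner products of kernels for class $r$ are taken in $L^2(\nu_r\otimes\nu_r)$. Then
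\begin{equation}\label{inner}
\langle G_x^r,G_{x'}^r\rangle=\iint c_r(B(x,y),B(x',y'))^2\,d\nu(y)\,d\nu(y')\in[0,1],
\end{equation}
and $\|\bar G^r\|^2=\beta_r$. Put
\[
U_r(H)=\frac1{n_r}\sum_{\substack{i\ne j\\Y_i=Y_j=r}}H(X_i,X_j),\qquad
H_r=\bar G^r+\frac1n\sum_{k:\,Y_k\ne r}\big(G^r_{X_k}-EG^r_{X_k}\big),
\]
and $S=\sum_rU_r(H_r)$. By \eqref{orth}, $ES^2\lesssim Rb^2+R/n\lesssim s^2$.

\begin{lemma}\label{lexp}
If $\rho=o(s+\tau)$, then
\[
U=\tau+S+o_P(s+\tau)+O_P\big(R^{-1/2}s+R^{-1/4}\sqrt{s\tau}\big).
\]
\end{lemma}

\begin{proof}
We suppress the argument $B$. The rows of $P$ sum to zero, and $P$ fixes the vector $(\Delta_{Y_i})_i$. Since $1_B(X_i)-\hat\nu(B)=\eta_i+\Delta_{Y_i}-\bar\eta$, we get $U=\int(Q_0+2Q_1+Q_2+Q_3)\,d\hat\Lambda$, where
\begin{align*}
Q_0&=\sum_i(1-P_{ii})\Delta_{Y_i}^2,&Q_1&=\sum_i(1-P_{ii})\Delta_{Y_i}\eta_i,\\
Q_2&=\sum_{i\ne j}P_{ij}\eta_i\eta_j,&Q_3&=2\bar\eta\sum_iP_{ii}(\eta_i+\Delta_{Y_i})-(R-1)\bar\eta^2 .
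\end{align*}
Here $0\le P_{ii}\le1/m$ and $\sum_j|P_{ij}|\le2$. The measure $\hat\Lambda$ averages over the balls $B(X_k,X_l)$. For $k=l$ the ball is a single point, and $\Delta_r,Q_0,Q_1,Q_2$ vanish there almost surely.

\emph{The term $Q_3$.} Condition on $X_k,X_l$. Then $E\bar\eta^2\lesssim1/n$ and $E(\sum_iP_{ii}\eta_i)^2\lesssim R/m$. Also $(\sum_iP_{ii}\Delta_{Y_i})^2\le(R/m)\sum_i\Delta_{Y_i}^2$ and $E\int\sum_i\Delta_{Y_i}^2\,d\hat\Lambda\le\tau$. By Cauchy--Schwarz and \eqref{small},
\[
E\int|Q_3|\,d\hat\Lambda\lesssim(1+\sqrt\tau)/m=o(s+\tau).
\]

\emph{The term $Q_0$.} We have $\int Q_0\,d\Lambda=\tau\{1+O(1/m)\}$ and $0\le Q_0\le n\rho$. Expand $\hat\Lambda=(\nu+\bar\eta)^{\otimes2}$. The two linear terms, and the sum of the terms $\eta_k\otimes\eta_l$ with $k\ne l$, have second moments $\lesssim n^{-1}\int Q_0^2\,d\Lambda\le\rho\tau$. By \eqref{dom}, the sum over $k=l$ has absolute mean at most $3\tau/m$. So $\int Q_0\,d\hat\Lambda=\tau+o_P(s+\tau)$.

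For the other two terms, let $I$ be a set of at most two indices. Writing $\delta_{X_k}=\nu_{Y_k}+\eta_k$ gives
\begin{equation}\label{four}
\begin{aligned}
\frac1{n^2}\sum_{\substack{k,l\notin I\\k\ne l}}\delta_{X_k}\otimes\delta_{X_l}
=\Lambda_I&+\frac1n\sum_{k\notin I}\eta_k\otimes\nu_{I,k}
+\frac1n\sum_{l\notin I}\nu_{I,l}\otimes\eta_l\\
&+\frac1{n^2}\sum_{\substack{k,l\notin I\\k\ne l}}\eta_k\otimes\eta_l .
\end{aligned}
\end{equation}
The measures $0\le\Lambda_I\le\Lambda$ and $0\le\nu_{I,k}\le\nu$ are deterministic and have mass $1-O(1/n)$. We call the four terms the mean, center, radius and mixed parts. Inequality \eqref{orth} applies to each resulting sum.

\emph{The term $Q_1$.} By \eqref{dom}, the summands with $i\in\{k,l\}$ have total absolute mean at most
\[
2\sum_r\sqrt{p_r}\,\|\Delta_r\|_{L^2(\Lambda)}\le2\sqrt{R\tau/n}\le2\sqrt{\tau/m}.
\]
For the others use \eqref{four} with $I=\{i\}$. The operator with kernel $c_r$ has norm at most $b$, so
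\[
E\Big(\int Q_1\,d\Lambda\Big)^2\le b\tau\le R^{-1/2}s\tau .
\]
The error from replacing $\Lambda_I$ by $\Lambda$, and the other three parts, have second moments $\lesssim n^{-1}\sum_i\|\Delta_{Y_i}\|_{L^2(\Lambda)}^2=\tau/n$.

\emph{The term $Q_2$.} Consider first the sum of the summands for which $\{i,j\}$ meets $\{k,l\}$. Only those with $\{i,j\}=\{k,l\}$ can have nonzero mean, so the mean is $O(1/n)$. Changing one observation changes this sum by $O(1/n)$. By the Efron--Stein inequality it is $O_P(n^{-1/2})=O_P(R^{-1/2}s)$.

For the other summands use \eqref{four} with $I=\{i,j\}$, and split $P_{ij}$ into its two terms. Since
\[
E\Big(\int\eta_i\eta_j\,d\Lambda\Big)^2=\iint c_{Y_i}c_{Y_j}\,d\Lambda\,d\Lambda\le b^2,
\]
the contribution of $-1/n$ has second moment $\lesssim b^2+1/n\lesssim s^2/R$.

It remains to treat $I(Y_i=Y_j)/n_{Y_i}$. The mixed part, and the errors from replacing $\Lambda_I,\nu_{I,k}$ by $\Lambda,\nu$, have second moments $O(R/n^2)$. By Lemma \ref{lsup} and (C1), the radius part then has second moment
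\[
\lesssim\frac1n\sum_r\iiint c_r(B(x,y),B(x',y))^2\,d\nu(x)\,d\nu(x')\,d\nu(y)
\lesssim\frac{Rb^{2/3}}n\lesssim s^2n^{-1/3}.
\]
In the center part, the summands with $Y_k=Y_i$ have a sum with second moment $O(1/n)$. What remains of the mean and center parts is $S$.
\end{proof}

\begin{lemma}\label{lclt}
If $R\to\infty$, $\tau=O(s)$ and $\sigma/s\to\sigma_0$, then $S/s\stackrel d\to N(0,\sigma_0^2)$.
\end{lemma}

\begin{proof}
Let $H$ be a mixture of the kernels $G_x^r$. It is positive semidefinite, bounded by one and $\nu_r$-degenerate. Thus $EU_r(H)^2=2(1-1/n_r)\|H\|^2$.

In $EU_r(H)^4$, only products in which each index occurs at least twice survive. Those with four distinct indices have means at most $\|H\|^4$. Those with three have means at most $\|H\|^3$, by \eqref{psd} and Cauchy--Schwarz. Those with two have means at most $\|H\|^2$. Hence
\[
EU_r(H)^4\lesssim\|H\|^4+\|H\|^3/m+\|H\|^2/m^2\lesssim\|H\|^4+\|H\|^2/m^2 .
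\]
The kernel $H_r$ is such a mixture and is independent of class $r$. Also $H_r-\bar G^r$ is a sum of independent centered vectors of norm at most $2/n$, so $E\|H_r\|^4\lesssim v^2$. Therefore $\sum_rEU_r(H_r)^4\lesssim s^4(1/R+1/m)$. By Cauchy--Schwarz,
\begin{equation}\label{lyap}
\sum_rE|U_r(H_r)|^3=o(s^3).
\end{equation}

\emph{Decoupling the centers.} Each class enters $S$ both as data and as centers. We use Lindeberg's replacement method, as in \cite{moo}, to replace the centers by an independent copy, one class at a time. At the step for class $r$, write the current sum as $S_0+D+D'$. Here $S_0$ does not involve class $r$, $D=U_r(H_r)$, and
\[
D'=\frac1n\sum_{k:\,Y_k=r}\Big\{W(X_k')-\int W\,d\nu_r\Big\},\qquad W(x)=\sum_{r'\ne r}U_{r'}(G^{r'}_x).
\]
Before the step $X_k'=X_k$, and afterwards $X_k'$ is an independent copy.

Condition on the other classes. Both $D$ and $D'$ are centered, and their marginal laws are unchanged by the step. They are uncorrelated both before and after it, because $D$ is degenerate of order two and $D'$ is a sum of functions of single observations. So for smooth $f$ with bounded derivatives, the step changes $Ef(S/s)$ by $O\{s^{-3}E(|D|^3+|D'|^3)\}$.

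For fixed $x$, $W(x)$ is a sum of independent centered variables with bounded fourth moments. Hence $EW(x)^4\lesssim R^2$ and $E|D'|^4\lesssim m^2R^2/n^4\lesssim n^{-2}$. By \eqref{lyap}, the total change over all steps is $o(1)+O(Rn^{-3/2}s^{-3})=o(1)$.

We may thus assume that the centers are independent of the data. Given the centers, $S$ is a sum of independent centered variables with total variance $2\sum_r(1-1/n_r)\|H_r\|^2$. In view of \eqref{lyap}, it suffices to show that
\begin{equation}\label{cvar}
2\sum_r\|H_r\|^2=\sigma^2+o_P(s^2).
\end{equation}

\emph{The conditional variance.} In the direct sum of the spaces $L^2(\nu_r\otimes\nu_r)$, write $(H_r)_r=\bar G+\sum_k\Xi_k$, where $\Xi_k$ is the centered contribution of center $k$. Put $\Gamma(x,x')=\sum_r\langle G_x^r,G^r_{x'}\rangle$. By \eqref{inner}, its summands are nonnegative, and
\[
\Gamma\le R,\qquad\int\Gamma(x,x')\,d\nu(x')\le Rb,\qquad\iint\Gamma\,d\nu\,d\nu\le Rb^2 .
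\]
Consequently the variances of
\[
\sum_k\langle\bar G,\Xi_k\rangle,\qquad\sum_{k\ne l}\langle\Xi_k,\Xi_l\rangle,\qquad\sum_k\|\Xi_k\|^2
\]
are $O(R^2b^3/n)$, $O(R^2b^2/n^2)$ and $O(R^2/n^3)$ respectively. Each is $O(s^4n^{-1/2})$. The first two sums have mean zero, and $\|\bar G\|^2=\sum_r\beta_r$.

By \eqref{dom} and \eqref{inner}, $n^{-2}\sum_k\|EG^r_{X_k}\|^2\le\beta_r/m$. Hence
\[
\sum_kE\|\Xi_k\|^2=\frac1n\int\Gamma(x,x)\,d\nu(x)+O(1/n+Rb^2/m).
\]
For concentric balls of $\nu$-masses $t,t'$,
\[
c_r(B,B')=t\wedge t'-tt'+O(|\Delta_r(B)|+|\Delta_r(B')|).
\]
So \eqref{ninety} gives $\int\Gamma(x,x)\,d\nu=R\{1/90+O(\sqrt{\tau/n})\}$. Since $\tau/n\to0$, this proves \eqref{cvar}.
\end{proof}

\begin{lemma}\label{lperm}
Whether or not $H_0$ holds, $\hat q=O_P(s(\sqrt\beta))$. If $R\to\infty$, then $\hat q=\{z_\alpha+o_P(1)\}s(\sqrt\beta)$.
\end{lemma}

\begin{proof}
Matrix norms are Frobenius norms. Let $\tilde K$ have zero diagonal and off-diagonal entries
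\[
\tilde K_{ij}=\hat K_{ij}+\frac{\hat K_{ii}+\hat K_{jj}}{n-2}-\frac{\operatorname{tr}\hat K}{(n-1)(n-2)} .
\]
Its rows sum to zero, and $\|\tilde K\|=n\hat V^{1/2}+O(1)$. For every labeling, $U=\sum_{i\ne j}P_{ij}\tilde K_{ij}+O(1/m)$.

Symmetric matrices with zero diagonal and zero row sums form an irreducible representation of the symmetric group, of dimension $n(n-3)/2$. Schur orthogonality thus gives, for a uniform permutation $\pi$ and any matrix $M$,
\begin{equation}\label{schur}
E\Big(\sum_{i\ne j}\tilde K_{\pi(i)\pi(j)}M_{ij}\Big)^2\le\frac{2\|\tilde K\|^2\|M\|^2}{n(n-3)} .
\end{equation}
Take $M=P$. Chebyshev's inequality and Lemma \ref{lV} prove the first claim.

Now let $R\to\infty$ and condition on the $X_i$. By Lemma \ref{lV} we may assume $\|\tilde K\|^2\ge n/100$. Since $\hat K$ is positive semidefinite with entries bounded by one, $(\hat K^2)_{ii}\le\|\hat K\|$. Hence
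\begin{equation}\label{row}
\max_i\sum_j\tilde K_{ij}^2\lesssim\|\tilde K\| .
\end{equation}

Draw independent labels with probabilities $p_r$, and let $N_r$ be the class counts. Define $P'$ from these labels by the formula for $P$, keeping the denominators $n_r$. Choose the surplus members of each class uniformly, and assign them uniformly to the vacancies. This gives a uniform labeling with sizes $n_r$, whose matrix we call $P$. The law of $(P,P')$ is invariant under permutations of the indices, and
\[
E\|P-P'\|^2\lesssim m^{-2}\sum_rE\{|N_r-n_r|(N_r+n_r)\}\lesssim R/\sqrt m .
\]
By \eqref{schur} we may replace $P$ by $P'$.

The variables $W_{ij}=\tilde K_{ij}P'_{ij}$ have mean zero in each label, and $\sum_{i\ne j}W_{ij}$ has variance $2(R-1)\|\tilde K\|^2/n^2$. By de Jong \cite[Proposition 3.2]{dejong}, the standardized sum is asymptotically normal if the sums of
\[
EW_{ij}^4,\qquad EW_{ij}^2W_{ik}^2,\qquad EW_{ij}W_{jk}W_{kl}W_{li}
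\]
over distinct indices are of smaller order than the squared variance. The corresponding moments of $P'$ are $O\{R/(nm)^2\}$, $O\{(nm)^{-2}\}$ and $(R-1)/n^4$. Using \eqref{row} for the second, the three ratios are $O(1/m)$, $O(n^{-1/2})$ and $O(1/R)$. Lemma \ref{lV} now gives the second claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th1}}]
Under $H_0$ we have $\tau=\rho=0$ and $\beta_r=\beta$. Take $b=\sqrt\beta$ in Lemmas \ref{lexp} and \ref{lclt}. They give $U/s(\sqrt\beta)\stackrel d\to N(0,1)$ along every sequence of spaces and laws. As $\Phi$ is continuous, this is the uniform statement. Lemma \ref{lV} gives the studentized version.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th2}}]
The identity $c=\sum_rp_rc_r+\sum_rp_r\Delta_r\otimes\Delta_r$ gives
\begin{equation}\label{pool}
\sqrt\beta\le\sum_rp_r\sqrt{\beta_r}+\tau/n,\qquad\text{so}\qquad s(\sqrt\beta)\le s+o(\tau).
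\end{equation}
In (a), Lemma \ref{lexp} gives $U/\tau\to1$ in probability, while Lemma \ref{lperm} gives $\hat q=o_P(\tau)$. Part (b) follows from Lemmas \ref{lexp}, \ref{lclt} and \ref{lperm}.
\end{proof}

The lower bounds use a second-moment argument in the spirit of Janson \cite{janson}. A statistic that accounts for the whole second moment of a likelihood ratio determines that ratio asymptotically.

\begin{lemma}\label{lenv}
Let $L_n=d\mathbb Q_n/d\mathbb P_n$ satisfy $\limsup E_{\mathbb P_n}L_n^2\le e^{\mu^2}$, where $\mu>0$. Suppose that statistics $Z_n$ converge in law to $N(0,1)$ under $\mathbb P_n$ and to $N(\mu,1)$ under $\mathbb Q_n$. Then tests of size at most $\alpha+o(1)$ have power at most $\Phi(\mu-z_\alpha)+o(1)$.
\end{lemma}

\begin{proof}
Let $Z\sim N(0,1)$, $\ell(z)=e^{\mu z-\mu^2/2}$ and $\ell_M=\ell\wedge M$. Expanding the square gives
\[
\limsup E_{\mathbb P_n}\{L_n-\ell_M(Z_n)\}^2\le E\{\ell(Z)-\ell_M(Z)\}^2 .
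\]
Letting $M\to\infty$ shows that $E_{\mathbb P_n}(L_n-k)_+\to E(\ell(Z)-k)_+$ for each $k>0$. The power is at most $k\alpha+E_{\mathbb P_n}(L_n-k)_++o(1)$. Take $k=\ell(z_\alpha)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th3}}]
On $\mathcal L$, the variance of any function under $\nu_r$ or $\nu$ is within a factor $1\pm a_n$ of its variance under $\nu^0$. The Hilbert--Schmidt norm is monotone on positive operators, and $\Lambda$ has density $1+O(a_n)$ with respect to $\nu^0\otimes\nu^0$. So $\beta_r/\beta_0\to1$ and $\beta/\beta_0\to1$ uniformly. Taking $b^2=\max_r\beta_r$, we have $s\sim\sigma\sim s_0:=\sqrt{2R\beta_0}\to\infty$, and hence $\rho=o(s)$. Theorem \ref{th2}, applied along subsequences, shows that the minimal power of the MDD test is at least $\Phi(\mu-z_\alpha)-o(1)$.

For the converse, fix $\mu'>\mu$ and compute $f_B$, $c$ and $K$ from $\nu^0$. Draw independent balls $B_r$ from $\nu^0\otimes\nu^0$ and independent uniform signs $\varepsilon_r$. Set
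\[
d\nu_r=(1+h_r)\,d\nu^0,\qquad h_r=\frac{\omega\varepsilon_rf_{B_r}}{\sqrt{n_r}},\qquad\omega^2=\mu'\sqrt{\frac2{R\beta_0}}\to0 .
\]
With $\bar h=\sum_rp_rh_r$,
\[
\tau=\{1+o(1)\}\Big\{\omega^2\sum_r\langle f_{B_r},Kf_{B_r}\rangle-n\langle\bar h,K\bar h\rangle\Big\}.
\]
The summands are independent, have mean $\beta_0$ and lie in $[0,\sqrt{\beta_0}]$. So their sum has relative variance at most $1/(R\sqrt{\beta_0})\to0$. The last term is nonnegative with mean $\omega^2\beta_0$. Hence $\tau/s_0\to\mu'$ in probability, and the alternative lies in $\mathcal L$ with probability tending to one. By Theorem \ref{th2}, $U/s_0\stackrel d\to N(\mu',1)$ under the mixture.

Let $L$ be the likelihood ratio of the mixture, and let $h_r'$ be an independent copy of $h_r$. Then
\[
E_0L^2=\prod_rE(1+\langle h_r,h_r'\rangle)^{n_r}\le\big[E\cosh\{\omega^2c(B,B')\}\big]^R\to e^{\mu'^2},
\]
because $R\omega^4\beta_0/2=\mu'^2$. Apply Lemma \ref{lenv} and let $\mu'\downarrow\mu$.
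\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th4}}]
\emph{Step 1: power of the MDD test.} On $\mathcal A(b,\mu)$ we have $\rho\le\tau/\sqrt n$, so Theorem \ref{th2} applies. Its part (a) covers sequences with $\tau/s\to\infty$.

In case (b), pass to a subsequence on which $\tau/s\to\mu_1\in[\mu,\infty)$, $\sigma/s\to\sigma_0$ and $s(\sqrt\beta)/s\to\sigma_1$. By \eqref{pool}, $\sigma_0,\sigma_1\le1$. For equal class sizes, \eqref{pool} also gives $\sigma_1\le\sigma_0$. In general (C1) gives $\sigma_1\le A\sigma_0$. If $\sigma_0=0$, the power therefore tends to one. Otherwise it tends to $\Phi\{(\mu_1-z_\alpha\sigma_1)/\sigma_0\}$. This is at least $\Phi(\mu-z_\alpha)$ if $\mu\ge z_\alpha$ or if $\sigma_1\le\sigma_0$.

\emph{Step 2: a model with random distances.} Fix $\gamma\in(0,1)$ and a bounded sequence $\mu'>0$. Put
\[
\kappa^2=(1-\gamma)b,\qquad s_*=s(\kappa^2),\qquad\theta^2=\frac{2\mu'\kappa^2}{s_*},\qquad\omega^2=\frac{2\mu'}{ns_*}.
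\]
Then $\theta^2\le\mu'\sqrt{2/R}$, $\omega^2\lesssim(nR)^{-1/2}$, and
\begin{equation}\label{budget}
R\kappa^2\theta^2+\frac{R\omega^2}{90}=\mu's_*,\qquad\frac{R\theta^4}2+\frac{nR\omega^4}{180}=\mu'^2 .
\end{equation}
Let $\zeta\in\{\pm1\}^R$. A point of class $r$ carries the following independent latent variables:
\begin{itemize}
\item a sign $\xi$ with mean $\theta\zeta_r/\sqrt{n_r}$;
\item uniform signs $\varepsilon_1,\dots,\varepsilon_R$;
\item uniform variables $w_1,\dots,w_R$ on $[0,1]$.
\end{itemize}
Put $\Psi(t)=\sqrt2\sin\pi t$ and $g_w(t)=I(t\le w)-w$. Given the latent variables, distances between different pairs of points are independent. The distance between a point of class $r$ and a primed point of class $r'$ is $1+D$, where $D$ has density
\begin{equation}\label{dens}
1+\kappa(\xi+\xi')\Psi'(t)+\frac{\omega\varepsilon_{r'}g_{w_{r'}}(t)}{\sqrt{n_{r'}}}+\frac{\omega\varepsilon_r'g_{w_r'}(t)}{\sqrt{n_r}},\qquad0\le t\le1 .
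\end{equation}
Here $\Psi'$ is the derivative of $\Psi$. The density is positive for large $n$.

Let $\mathbb Q$ be the law of $((\xi_i),(D_{ij}))$ for $n$ points with the given labels and uniformly random $\zeta$. Let $\mathbb P$ be the law for $\theta=\omega=0$.

\emph{Step 3: the second moment.} Write $d\mathbb Q/d\mathbb P=L_1(\xi)L_2(D\mid\xi)$. With an independent copy $\zeta'$ of $\zeta$,
\[
E_{\mathbb P}L_1^2=\prod_rE(1+\theta^2\zeta_r\zeta_r'/n_r)^{n_r}\le(\cosh\theta^2)^R\le e^{R\theta^4/2}.
\]
Put $a_{ij}=1+\kappa(\xi_i+\xi_j)\Psi'$ and $u_{ij}=\omega\,\varepsilon_{i,Y_j}\,g_{w_{i,Y_j}}/\sqrt{n_{Y_j}}$. Let tildes denote an independent copy of all the variables $\varepsilon$ and $w$. Then
\[
E_{\mathbb P}(L_2^2\mid\xi)=E\prod_{i<j}\Big\{1+\int_0^1\frac{(u_{ij}+u_{ji})(\tilde u_{ij}+\tilde u_{ji})}{a_{ij}}\,dt\Big\}\le E\exp(\varepsilon^\top M\tilde\varepsilon).
\]
The matrix $M$ is indexed by pairs $(i,r)$ and depends on $w,\tilde w,\xi$. The products $u_{ij}\tilde u_{ij}$ give its $nR$ diagonal entries,
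\[
\omega^2\{w_{ir}\wedge\tilde w_{ir}-w_{ir}\tilde w_{ir}+O(\kappa+1/m)\}.
\]
Each product $u_{ij}\tilde u_{ji}$ gives a different off-diagonal entry, of size $O(\omega^2/m)$. The squares of these entries sum to $O(n^2\omega^4/m^2)=O(1/m)$. So $M$ has bounded Frobenius norm and its operator norm tends to zero, uniformly in $w,\tilde w,\xi$.

Applying $\cosh x\le e^{x^2/2}$ to each sign vector in turn, with a Gaussian linearization in between, gives
\[
E_{\varepsilon,\tilde\varepsilon}\exp(\varepsilon^\top M\tilde\varepsilon)\le\det(I-M^\top M)^{-1/2}=\exp\{\|M\|^2/2+o(1)\}.
\]
By \eqref{ninety} and the law of large numbers, $\|M\|^2=nR\omega^4/90+o_P(1)$, uniformly in $\xi$. Bounded convergence and \eqref{budget} now yield
\begin{equation}\label{second}
E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2\le\exp\{\mu'^2+o(1)\}.
\end{equation}

\emph{Step 4: realization by metric spaces.} Fix $n$ and $\zeta$. Generate $N$ points of each class, with their latent variables and all the $D_{kl}$. On $\{1,\dots,RN\}\times[0,1]$ put
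\[
d((k,x),(l,y))=(1+D_{kl})I(k\ne l)+|x-y|/N .
\]
This is a compact metric space, since $1+D_{kl}\in[1,2]$. Let $\nu_r$ be uniform on the $N$ segments of class $r$. For the null hypothesis, generate the space with $\theta=\omega=0$ and give every class the uniform law on all segments. Condition (C2) holds in both cases.

Let $N\to\infty$. The $n$ observations fall in different segments with probability tending to one, and $(D_{ij})$ has a density. So the law of the distance matrix, averaged over the random space, converges in total variation to that of Step 2.

Given the latent variables of a center, the variables $D$ from it to the other points of class $r$ are independent and identically distributed. Apply the Dvoretzky--Kiefer--Wolfowitz inequality with a union bound over the centers. Uniformly over centers and $t\in[0,1]$, the $\nu_r$-mass of the ball of radius $1+t$ is within $o_P(1)$ of
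\[
t+\kappa\xi\Psi(t)+y_r/\sqrt{n_r},\qquad y_r=\kappa\theta\zeta_r\Psi(t)+\omega\varepsilon_r(t\wedge w_r-tw_r).
\]
Here $\xi,\varepsilon,w$ belong to the center. Balls of radius less than one have mass at most $1/N$. For two different centers, of classes $r_1$ and $r_2$, the law of large numbers and \eqref{dens} show that $c_r$ converges to
\[
\kappa^2(1-\theta^2/n_r)\Psi(t)\Psi(t')+I(r_1=r_2)\,O(\omega^2/m).
\]
In the limit $N\to\infty$, the radius variable $t$ has conditional density $1+O(\kappa+\omega)$ under $\Lambda$. Also $\sum_rn_r\Delta_r(B)^2=|\Pi y|^2$, where $\Pi$ projects orthogonally to the vector $(\sqrt{p_r})_r$.

We may therefore choose $N=N_n$ so large that the total variation errors tend to zero and, with probability tending to one,
\begin{equation}\label{pars}
\begin{aligned}
\tau&=\{1+o(1)\}\{\kappa^2\theta^2|\Pi\zeta|^2+(R-1)\omega^2/90\},\\
n\rho&\lesssim R(\kappa^2\theta^2+\omega^2),\qquad\sqrt{\beta_r}=\{1+o(1)\}\kappa^2\ \text{ uniformly in }r.
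\end{aligned}
\end{equation}
For the last relation we used $\omega^2/(m\sqrt R)\lesssim n^{-3/2}=o(b)$. In the same way, $\sqrt\beta=\{1+o(1)\}\kappa^2$ in the null space. A distance test has level $\alpha$ on each null space, so it has size at most $\alpha+o(1)$ under $\mathbb P$.

\emph{Step 5: conclusion.} Note that $s_*\ge(1-\gamma)s(b)$, and that $|\Pi\zeta|^2=R-O_P(1)$ for uniform $\zeta$.

For (b), take $\mu'=\mu/(1-\gamma)^2$. By \eqref{budget} and \eqref{pars}, $\tau/s_*\to\mu'$ in probability, and the random alternative lies in $\mathcal A(b,\mu)$ with probability tending to one. By Theorems \ref{th1} and \ref{th2}, $U/s_*$ converges in law to $N(0,1)$ under $\mathbb P$ and to $N(\mu',1)$ under $\mathbb Q$. Lemma \ref{lenv} and \eqref{second} bound the minimal power by $\Phi(\mu'-z_\alpha)+o(1)$. Let $\gamma\downarrow0$.

For (a), take $\gamma=1/2$ and $\mu'=5\mu\to0$. Passing to subsequences, we may assume that $R\to\infty$ or that $R$ is fixed. In the second case use a fixed $\zeta$ with $|\Pi\zeta|^2\ge R-1$. One exists because $R-1$ is the average over all $\zeta$, and for it $E_{\mathbb P}L_1^2\le e^{R\theta^2}\to1$. In both cases \eqref{pars} gives $\tau\ge\{1/2-o(1)\}\mu's_*$ with probability tending to one, so the alternative again lies in $\mathcal A(b,\mu)$. The second moment of the likelihood ratio tends to one. Hence $\mathbb P$ and $\mathbb Q$ merge in total variation, and the minimal power is at most $\alpha+o(1)$.
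\end{proof}

We finish with the last claim of Remark \ref{rem}. Suppose $s(b)\to0$, and choose $\pi_0$ with $n\pi_0\to0$ and $n\pi_0/s(b)\to\infty$. Mark each point independently with probability $\pi_0$. Between a marked point and an unmarked point of class $r$, let $D$ be uniform on $[0,1/2]$ if $r\le R/2$, and uniform on $[1/2,1]$ otherwise. Let every other $D$ be uniform on $[0,1]$. The construction of Step 4 gives spaces with $\MDD\gtrsim\pi_0$ and $\sqrt{\beta_r}\lesssim\pi_0=o(b)$, so $\tau/s(b)\to\infty$. With probability tending to one the sample has no marked point, and its distances are then independent and uniform, as under a null hypothesis. No distance test has average power above $\alpha+o(1)$ against these alternatives.

\end{document}
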